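\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Xs}{\mathcal X}
\newcommand{\Ls}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\Pn}{\hat{\mathbb P}_n}
\newcommand{\dMMD}{d_{\mathrm{MMD}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MAD}{MAD}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{principle}{Principle}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\title{Fast Rates and Optimal Radii for\\ Distributionally Robust Optimization with Kernels}
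\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) over a maximum mean discrepancy (MMD) ball
certifies out-of-sample performance. Existing guarantees ask the ball to contain the
population, which forces a radius, and a Hilbert norm penalty, of order $n^{-1/2}$.
We show that a much smaller ball certifies all nonnegative losses up to a factor $1+\eta$.
It is enough that the radius exceed the MMD between the population and the best reweighting
of the sample with weights between $(1-\eta)/n$ and $(1+\eta)/n$.
For every bounded kernel, we determine the worst-case size of this distance up to universal
constants, jointly in $n$, $\eta$ and the confidence level. The answer is given by a sum of
leave-one-out interpolation errors. For fixed $\eta>0$, the optimal radius on $[0,1]^d$ has
order exactly $1/n$ for Gaussian kernels and $n^{-\min\{s/d,1\}}$ for Mat\'ern kernels of
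Sobolev order $s$. As a consequence, MMD DRO attains minimax optimal fast rates when some
model has zero risk, with no assumption on the complexity of the model class.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) trains a model against the worst distribution in a
ball around the empirical distribution $\Pn$. When the ball is measured in maximum mean
discrepancy (MMD), the resulting problem is closely tied to regularization in a reproducing
kernel Hilbert space (RKHS) $\Hs$. The central result of \citet[Corollaries 3.1 and 3.2]{sj}
makes this precise: with high probability, all losses $\ell_f\in\Hs$ satisfy
\begin{equation}\label{eq:sj}
 \E_{\PP}[\ell_f]\;\le\;\sup_{\QQ:\,\dMMD(\QQ,\Pn)\le\epsilon}\E_{\QQ}[\ell_f]
 \;\le\;\E_{\Pn}[\ell_f]+\epsilon\norm{\ell_f}_\Hs,
 \qquad \epsilon\asymp n^{-1/2},
\end{equation}
where $\PP$ is the population. The second inequality has since been refined to an exact
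duality \citep{husain,zhu}. The first has been turned into an excess risk bound of order
$\norm{\ell_{f^*}}_\Hs/\sqrt n$, which involves only the best model $f^*$ \citep{zenglam},
and has been extended to contaminated data \citep{dbb}.

These statistical guarantees all use a radius of order $n^{-1/2}$ or more, because they need the
ball to contain $\PP$. \citet[Remark 4.2]{zenglam} leave rates closer to $1/n$ as an open
direction. Such rates cannot hold for all problems \citep[Theorem 3]{dbb}, but one would hope
for them when the best risk is small. With the usual radius they fail even then, as we show in
Section~\ref{sec:main}. The ball itself has to shrink.

In this paper, we determine how far it can shrink. We only ask that the ball contain some $\QQ$
with $\PP\le(1+\eta)\QQ$. For nonnegative losses, this replaces \eqref{eq:sj} by
\begin{equation}\label{eq:ours}
 \E_{\PP}[\ell_f]\;\le\;(1+\eta)\,\E_{\Pn}[\ell_f]+\epsilon\norm{\ell_f}_\Hs,
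 \qquad \epsilon\asymp\frac{\Gamma_m}{\sqrt{mn}},\quad m=\max\{2,\lceil\eta^2n\rceil\}.
\end{equation}
Here $\Gamma_m^2$ is the largest possible sum of squared leave-one-out errors for kernel
interpolation on at most $m$ points. The choice $\eta=0$ gives back \eqref{eq:sj} up to a
constant. For fixed $\eta>0$, the radius is $o(n^{-1/2})$ for every continuous kernel on a
compact space, and it is $O(1/n)$ for a Gaussian kernel on a bounded domain.

Our contributions are the following:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We prove \eqref{eq:ours} by bounding the MMD between $\PP$ and the best nearly uniform
reweighting of the sample. For \emph{every} bounded kernel, we prove a lower bound on this
distance that matches up to a universal constant (Theorem~\ref{thm:main}).
\item We compute $\Gamma_m$ for Mat\'ern and Gaussian kernels, and obtain the exact order of
the smallest valid DRO radius, with no logarithmic gap (Theorem~\ref{thm:radius}).
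\item We deduce fast rates for the MMD DRO solution over arbitrary model classes, which are
minimax optimal for these kernels when the best risk is zero. We also sharpen the kernel ridge
regression bound of \citet{sj}.
\item We show that reweighting the sample, which is a form of variance regularization, gives
an out-of-sample guarantee once a small Hilbert norm penalty is added, and we identify the
least such penalty.
\end{enumerate}

\section{Background and Related Work}

Let $x_1,\dots,x_n$ be drawn independently from a distribution $\PP$ on $\Xs$, and let
$\Pn=\frac1n\sum_i\delta_{x_i}$. We abbreviate $\QQ\ell=\E_{x\sim\QQ}[\ell(x)]$, and write
$R_\QQ(f)=\QQ\ell_f$ for the risk of a model $f$. The problem we study is
\begin{equation}\label{eq:dro}
 \inf_f\ \sup_{\QQ:\,\dMMD(\QQ,\Pn)\le\epsilon} R_\QQ(f).
\end{equation}
The usual route to generalization is to show that $\PP$ is feasible for the adversary.
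We use a weaker requirement.

\begin{principle}[Domination Principle]\label{pr:dom}
Suppose a distribution $\WW\le(1+\eta)\Pn$ satisfies $\dMMD(\PP,\WW)\le\epsilon$. Then
\begin{equation}\label{eq:cert}
 \PP\ell\;\le\;(1+\eta)\sup_{\QQ:\,\dMMD(\QQ,\Pn)\le\epsilon}\QQ\ell
 \qquad\text{for all measurable }\ell\ge0 .
\end{equation}
\end{principle}

Indeed, $\QQ=\Pn+(\PP-\WW)/(1+\eta)$ has total mass one and satisfies $\QQ\ge\PP/(1+\eta)$.
It is therefore a distribution, and its MMD to $\Pn$ is at most $\epsilon/(1+\eta)$.
The reweighting $\WW$ may depend on the unknown $\PP$, since it appears only in the analysis.
The difficulty is to decide how close to $\PP$ such a reweighting can be.

\paragraph{Maximum mean discrepancy.}
Throughout, $k$ is a bounded measurable kernel with separable RKHS $\Hs$ and feature map
$\phi(x)=k(x,\cdot)$. The MMD \citep{gretton} is
\[
 \dMMD(\PP,\QQ)=\sup_{\norm g_\Hs\le1}(\PP-\QQ)g=\norm{\E_\PP\phi-\E_\QQ\phi}_\Hs .
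\]
We set $\Delta=\sup_{x,y}\norm{\phi(x)-\phi(y)}_\Hs$ and assume $\Delta>0$.
As MMD ignores constants, for $\ell\in\Hs+\R$ we use the seminorm
$\norm\ell_\circ=\inf\{\norm g_\Hs:\ell-g\text{ is constant}\}$, following \citet{husain}.
It is at most $\norm\ell_\Hs$ on $\Hs$, and
\begin{equation}\label{eq:cs}
 |\PP\ell-\QQ\ell|\le\dMMD(\PP,\QQ)\,\norm\ell_\circ .
\end{equation}

\paragraph{Further related work.}
In Wasserstein DRO it is well understood that a useful ball need not contain the population
\citep{bkm,gao}. \citet{dbm} study the Wasserstein distance from a distribution to trimmed
versions of its sample, a transport analogue of the quantity we consider.

Multiplicative generalization bounds are classical. The standard local Rademacher argument
\citep{bbm}, based on $\Var(\ell)\le\norm\ell_\infty\PP\ell$, gives \eqref{eq:ours} for fixed
$\eta$ with $\epsilon$ of order $n^{-2s/(2s+d)}$ for a Sobolev space of order $s>d/2$ on the
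cube, and $(\log n)^d/n$ for a Gaussian kernel. Margin bounds \citep{ab} and optimistic rates
for smooth losses \citep{sst} also compare risks multiplicatively, at the price of
logarithmic factors.

Approximating $\PP$ by a weighted sample is the subject of kernel quadrature \citep{bach}.
With unrestricted weights and uniformly distributed points, \citet{ks} obtain the optimal
Sobolev rate $n^{-s/d}$. For positive weights, see \citet{hol} and \citet{nsu}. The closest
result we know is due to \citet{hayakawa}, who allows arbitrary convex weights on an i.i.d.\
sample and obtains error $O((\sum_{j>r}\lambda_j)^{1/2}+r/n)$ in terms of the Mercer
eigenvalues. Optimizing over $r$ gives $n^{-(2s-d)/(2s+d)}$ when $\lambda_j\asymp j^{-2s/d}$,
and $1/n$ times a power of $\log n$ for Gaussian kernels. We improve these to
$n^{-\min\{s/d,1\}}$ and $1/n$, while keeping all weights within a factor $1\pm\eta$ of
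uniform. We are not aware of an earlier result of this type that is sharp for every kernel.

\section{Generalization bounds via small MMD balls}\label{sec:main}

Principle~\ref{pr:dom} leads us to the random variable
\begin{equation}\label{eq:Z}
 Z_\eta=\min\Big\{\dMMD\Big(\PP,\sum_{i=1}^nw_i\delta_{x_i}\Big):\
 \sum_iw_i=1,\ \ |nw_i-1|\le\eta\ \text{ for all }i\Big\}.
\end{equation}
Note that $Z_0=\dMMD(\PP,\Pn)$. Reweighting helps when a shortage of samples at one location
can be made up by samples elsewhere. The next definition measures how far this is possible.

\begin{definition}
For a finite set $S\subseteq\Xs$ with $|S|\ge2$ and $x\in S$, the \emph{leave-one-out error}
$\rho(x,S)$ is the distance in $\Hs$ from $\phi(x)$ to the affine hull of
$\{\phi(y):y\in S\setminus\{x\}\}$. For $A\subseteq\Xs$ and $m\ge2$, let
\[
 \Gamma_m(A)^2=\sup\Big\{\sum_{x\in S}\rho(x,S)^2:\ S\subseteq A,\ 2\le|S|\le m\Big\},
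 \qquad \Gamma_m=\Gamma_m(\Xs),
\]
with the convention $\sup\emptyset=0$.
\end{definition}

We always have $\sqrt2\,\Delta=\Gamma_2\le\Gamma_m\le\sqrt m\,\Delta$. If $\phi(\Xs)$ can be
split into $N$ sets of diameter at most $\tau$, then $\Gamma_m^2\le N\Delta^2+m\tau^2$,
because at most $N$ points of $S$ are alone in their set. Hence $\Gamma_m=o(\sqrt m)$ for
every continuous kernel on a compact space. We can now state our main result.

\begin{theorem}\label{thm:main}
There are universal constants $C,c,\delta_0>0$ such that the following holds for every kernel
as above. Let $0\le\eta\le\frac12$, $t=\log(1/\delta)\ge1$,
$m=\max\{2,\lceil\eta^2n\rceil\}$, and
\[
 r(n,\eta,\delta)=\frac{\Gamma_m}{\sqrt{mn}}
 +\Delta\min\Big\{\sqrt{\frac tn},\ \frac t{\eta n}\Big\}.
\]
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] For every $\PP$, with probability at least $1-\delta$, we have
$Z_\eta\le C\,r(n,\eta,\delta)$. This remains true if $\Gamma_m$ is replaced by the smaller
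quantity $\bar\Gamma_m=\E\max\{\sqrt2\Delta,\Gamma_m(\{x_1,\dots,x_n\})\}$.
\item[(b)] If $e^{-n}\le\delta\le\delta_0$, there is a finitely supported $\PP$ for which
$Z_\eta\ge c\,r(n,\eta,\delta)$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

The optimal reweighting $\WW$ satisfies $(1-\eta)\Pn\le\WW\le(1+\eta)\Pn$. So part (a),
Principle~\ref{pr:dom} and \eqref{eq:cs} give our strengthening of \eqref{eq:sj}:

\begin{corollary}\label{cor:gen}
Let $\epsilon\ge C\,r(n,\eta,\delta)$. With probability at least $1-\delta$, the certificate
\eqref{eq:cert} holds, and all nonnegative $\ell\in\Hs+\R$ satisfy
\begin{equation}\label{eq:twosided}
 (1-\eta)\Pn\ell-\epsilon\norm\ell_\circ\;\le\;\PP\ell\;\le\;
 (1+\eta)\Pn\ell+\epsilon\norm\ell_\circ .
\end{equation}
\end{corollary}

Since \eqref{eq:cert} covers losses outside $\Hs$, we can follow the argument of
\citet{zenglam} and control the DRO solution through a single comparator.

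\begin{corollary}\label{cor:excess}
Consider any class of models with measurable nonnegative losses, and let $\hat f$ solve
\eqref{eq:dro} with $\epsilon\ge C\,r(n,\eta,\delta)$. With probability at least $1-\delta$,
every model $f^*$ in the class with $\ell_{f^*}\in\Hs+\R$ satisfies
\[
 R_\PP(\hat f)-R_\PP(f^*)\le4\eta\,R_\PP(f^*)+5\epsilon\norm{\ell_{f^*}}_\circ .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:cert}, optimality of $\hat f$, and \eqref{eq:cs},
$R_\PP(\hat f)\le(1+\eta)(\Pn\ell_{f^*}+\epsilon\norm{\ell_{f^*}}_\circ)$.
By \eqref{eq:twosided},
$\Pn\ell_{f^*}\le(R_\PP(f^*)+\epsilon\norm{\ell_{f^*}}_\circ)/(1-\eta)$.
Finally, $\frac{1+\eta}{1-\eta}\le1+4\eta\le3$.
\end{proof}

For $\eta=0$ this is the bound of \citet{zenglam}, up to constants. For $R_\PP(f^*)=0$ and
$\eta=\frac12$, it gives the rate $(\Gamma_n+\Delta t)/n$.

The smaller radius is essential for this gain. Let $\PP=\delta_{y_0}$ and
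$0<\epsilon\le\Delta$. Consider two losses: a nonnegative $\ell\in\Hs$ with $\ell(y_0)=0$ and
$\ell(y_1)=1$, and the constant $\epsilon/(2\Delta)$. The adversary can move mass
$\epsilon/\Delta$ to $y_1$, so DRO selects the constant and has excess risk
$\epsilon/(2\Delta)$. No analysis of the radius $n^{-1/2}$ can therefore give a fast rate.

\subsection{Bounding the distance to a reweighted sample}

By duality and symmetrization, Theorem~\ref{thm:main}(a) reduces to a question about a fixed
family of vectors $u_1,\dots,u_n$, which we may take in a finite-dimensional Euclidean space.
For $i\in I\subseteq\{1,\dots,n\}$, let $d_i(I)$ be the distance from $u_i$ to the linear span
of $\{u_j:j\in I\setminus\{i\}\}$. In this subsection we assume that, for some integer
$m\ge1$,
\begin{equation}\label{eq:hyp}
 G(I):=\sum_{i\in I}d_i(I)^2\le\Gamma^2\qquad\text{whenever }|I|\le m .
\end{equation}
The key estimate bounds an offset complexity in the spirit of \citet{lrs}, with an absolute
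value in place of their quadratic offset.

\begin{theorem}\label{thm:offset}
Assume \eqref{eq:hyp}. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians, let $a>0$,
and set
\[
 W_a=\sup_{\norm\theta\le1}\sum_{i=1}^n
 \big(\xi_i\langle\theta,u_i\rangle-a|\langle\theta,u_i\rangle|\big).
\]
Then $\E W_a^2\le\Gamma^2\,(12n/m+72/a^2)$.
\end{theorem}

We prove Theorem~\ref{thm:offset} by smoothing the absolute value and integrating by parts, as
in the computation of degrees of freedom by \citet{stein}. This produces the quantities
\[
 \pi_i(D)=u_i^T\Big(\mathrm{Id}+\sum_{j=1}^n\frac{u_ju_j^T}{D_j}\Big)^{-1}u_i,
 \qquad D\in(0,\infty)^n .
\]
They are the posterior variances in Gaussian process regression with noise variances $D_j$,
and they are nondecreasing in each $D_j$. Two lemmas control them. The first handles fixed
$D$, and the second handles random $D$ whose tails may be too heavy to have a mean.
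Both are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:dpp}
Let $\psi_i(D)=\pi_i(D)\min\{m/n,\ \pi_i(D)/D_i\}$. Under \eqref{eq:hyp},
$\sum_i\psi_i(D)\le2\Gamma^2$ for all $D$.
\end{lemma}

\begin{lemma}\label{lem:random}
Let $D_i=b_iY_i^{3/2}$, where $b_i>0$ are constants and $Y_i\ge1$ are arbitrarily dependent
random variables with $\E Y_i\le2$. Under \eqref{eq:hyp},
\[
 \E\sum_i\pi_i(D)\le\frac{6n}m\Gamma^2+\Big(12\,\Gamma^2\sum_ib_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Let $\zeta(z)=(\sqrt{1+|z|}-1)^2$. This function is even, convex, $1$-Lipschitz and $C^2$, with
\[
 0\le\zeta(z)\le|z|,\qquad \zeta(1)\ge\tfrac16,\qquad \zeta''(z)=\tfrac12(1+|z|)^{-3/2}.
\]
For smoothing widths $w\in(0,\infty)^n$, define
\[
 V=\max_\theta\Big\{\sum_i\xi_i\langle\theta,u_i\rangle-\frac12\norm\theta^2
 -a\sum_iw_i\,\zeta\big(\langle\theta,u_i\rangle/w_i\big)\Big\}.
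\]
With $|\cdot|$ in place of $\zeta$, the maximum would equal $W_a^2/2$ by homogeneity.
Hence $W_a^2\le2V$.

Let $\theta$ be the unique maximizer and $z_i=\langle\theta,u_i\rangle$. It is characterized by
\begin{equation}\label{eq:foc}
 \theta+a\sum_i\zeta'(z_i/w_i)\,u_i=\sum_i\xi_iu_i .
\end{equation}
By the implicit function theorem, $\theta$ is $C^1$ in $(\xi,w)$. Taking the inner product of
\eqref{eq:foc} with $\theta$ gives $\norm\theta\le\norm{\sum_i\xi_iu_i}$. Differentiating
\eqref{eq:foc} gives
\[
 \frac{\partial z_i}{\partial\xi_i}=\pi_i(D),\qquad\text{where}\quad
 D_j=\frac{2w_j}a\,Y_j^{3/2},\quad Y_j=1+\frac{|z_j|}{w_j}.
\]
This derivative is bounded by $\norm{u_i}^2$, so Gaussian integration by parts yields
$\E[\xi_iz_i]=\E\pi_i(D)$.

We now choose $w$. Fix $\tau>0$ and put $B=\tau+\max_i\norm{u_i}\,\E\norm{\sum_j\xi_ju_j}$.
The map $w\mapsto(\tau+\E|z_i|)_{i\le n}$ sends $[\tau,B]^n$ into itself, and it is continuous
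by dominated convergence. By Brouwer's theorem it has a fixed point $w$. For this $w$ we have
$\E Y_i\le2$, and Jensen's inequality gives
\[
 w_i\,\E\zeta(z_i/w_i)\ge w_i\,\zeta(1-\tau/w_i)\ge w_i/6-\tau .
\]
Write $\Omega=\sum_iw_i$. Lemma~\ref{lem:random} with $b_i=2w_i/a$ shows that
\[
 \E V\le\E\sum_i\pi_i(D)-\frac{a\Omega}6+an\tau
 \le\frac{6n}m\Gamma^2+\sqrt{\frac{24\Gamma^2\Omega}a}-\frac{a\Omega}6+an\tau
 \le\frac{6n}m\Gamma^2+\frac{36\Gamma^2}{a^2}+an\tau,
\]
where the last step maximizes over $\Omega\ge0$. Let $\tau\to0$.
\end{proof}

A standard localization argument turns Theorem~\ref{thm:offset} into
Theorem~\ref{thm:main}(a); it is given in Appendix~\ref{app:upper}.
Part (b) is proved in Appendix~\ref{app:lower}.

\section{Applications to Mat\'ern and Gaussian kernels}\label{sec:kernels}

We now evaluate the bound for two families of kernels on $\R^d$. The first is the Mat\'ern
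kernel of Sobolev order $s>d/2$, whose RKHS is $H^s(\R^d)$ with an equivalent norm. The second
is the Gaussian kernel $k_\sigma(x,y)=\exp(-\norm{x-y}^2/(2\sigma^2))$, with RKHS $\Hs_\sigma$
and norm $\norm\cdot_\sigma$. Set
\[
 \alpha=\min\{s/d,1\}\ \ \text{(Mat\'ern)},\qquad \alpha=1\ \ \text{(Gaussian)}.
\]
In this section, constants hidden by $\asymp$ depend on the kernel and on $d$. Proofs not
given here are in Appendix~\ref{app:kernels}.

\subsection{Bounding leave-one-out errors}

The definition of $\Gamma_m$ allows arbitrary point sets, including clustered ones and those
lying on a hypersurface. The following bound holds for all of them, and loses no logarithm at
the critical order $s=d$.

\begin{proposition}\label{prop:gamma}
On $\Xs=[0,1]^d$, both kernels satisfy $\Gamma_m\asymp m^{1-\alpha}$. Moreover, for
$k_\sigma$, if $A\subseteq\R^d$ meets $N$ cells of the grid of side $\sigma$, then
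$\Gamma_m(A)^2\le C_dN$ for all $m$, where $C_d$ depends only on $d$.
\end{proposition}

\subsection{Implications: the optimal radius}

Let $\epsilon^\star(n,\eta,\delta)$ be the infimum of all radii $\epsilon$ such that, for
every $\PP$, the certificate \eqref{eq:cert} holds with probability at least $1-\delta$.
Corollary~\ref{cor:gen} bounds $\epsilon^\star$ from above for every kernel.
Theorem~\ref{thm:main}(b) does not by itself bound it from below, since its proof uses losses
of both signs. For the present kernels, nonnegative losses are already as hard as general ones.

\begin{theorem}\label{thm:radius}
For either kernel on $[0,1]^d$, $0\le\eta\le\frac12$ and $e^{-n}\le\delta\le\delta_0$, with
$m$ and $t$ as in Theorem~\ref{thm:main},
\[
 \epsilon^\star(n,\eta,\delta)\asymp\frac{m^{1/2-\alpha}}{\sqrt n}
 +\min\Big\{\sqrt{\frac tn},\ \frac t{\eta n}\Big\}.
\]
In particular, for fixed $\eta>0$ and $\delta$, the optimal radius has order $n^{-\alpha}$.
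\end{theorem}

Suppose some model $f^*$ has zero risk. By Corollary~\ref{cor:excess}, MMD DRO with a suitable
radius of order $n^{-\alpha}+t/n$ has risk
$O\big((n^{-\alpha}+t/n)\norm{\ell_{f^*}}_\Hs\big)$. No learning rule has a better rate in $n$.

\begin{proposition}\label{prop:minimax}
For either kernel on $[0,1]^d$ there is $c>0$ with the following property. For each $n$, there
is a finite class of nonnegative losses with $\norm{\ell_f}_\Hs\le1$ such that, for any rule
$\hat f$ selecting from this class, some $\PP$ has $\min_fR_\PP(f)=0$ and
$\Pr[R_\PP(\hat f)\ge c\,n^{-\alpha}]\ge\frac18$.
\end{proposition}

\subsection{Implications: kernel ridge regression}

As in \citet{sj}, consider a target $h\in\Hs_\sigma$ on $\R^d$ and the loss $\ell_f=(f-h)^2$.
Their Theorem 4.1 states that $\norm{fg}_{\sigma/\sqrt2}\le\norm f_\sigma\norm g_\sigma$
(see also \citealp{aronszajn}, on product kernels). Thus $\ell_f\in\Hs_{\sigma/\sqrt2}$ and
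\[
 \norm{\ell_f}_{\sigma/\sqrt2}\le\Lambda(f):=
 \norm{f^2}_{\sigma/\sqrt2}+\norm{h^2}_{\sigma/\sqrt2}+2\norm f_\sigma\norm h_\sigma .
\]
Their Theorem 4.2 bounds the generalization gap by a multiple of $\Lambda(f)\sqrt{t/n}$.

\begin{theorem}\label{thm:krr}
Let $\PP$ be any distribution on $\R^d$, and let $N_n$ be the expected number of grid cells of
side $\sigma/\sqrt2$ that contain a sample point. Let $0<\eta\le\frac12$ and $\delta\le1/e$.
With probability at least $1-\delta$, all $f\in\Hs_\sigma$ satisfy
\[
 R_\PP(f)\le(1+\eta)R_{\Pn}(f)+\frac{C_d\big(\sqrt{N_n}+\log(1/\delta)\big)}{\eta n}\,\Lambda(f).
\]
\end{theorem}
\begin{proof}
For the kernel $k_{\sigma/\sqrt2}$ we have $\Delta\le\sqrt2$. Proposition~\ref{prop:gamma} and
Jensen's inequality give $\bar\Gamma_m\le C_d\sqrt{N_n}$. Apply Theorem~\ref{thm:main}(a) with
$\bar\Gamma_m$, use $\sqrt{mn}\ge\eta n$, and conclude as in \eqref{eq:twosided}.
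\end{proof}

The count $N_n$ is bounded if $\PP$ has bounded support, and it is $o(n)$ for every $\PP$.
For fixed $\eta$, the coefficient of $\Lambda(f)$ is therefore always $o(n^{-1/2})$, and it is
$O(1/n)$ on bounded domains. For the square loss, rates of order $1/n$ up to logarithms are
known in terms of $\norm f_\sigma^2$, with dimension-free constants \citep{sst}. On bounded
domains, Theorem~\ref{thm:krr} has no logarithm, although its constant depends on $d$.

\section{Reweighting and connections to variance regularization}\label{sec:var}

An adversary who may only reweight the sample induces a penalty on the spread of the loss
\citep{nd}. \citet[Section 5]{sj} study such an adversary for MMD, and point out that it
forfeits their out-of-sample guarantee. Theorem~\ref{thm:main} says exactly what must be added
to obtain a guarantee for the weights in \eqref{eq:Z}. Let
$\MAD_n(\ell)=\min_{c\in\R}\Pn|\ell-c|$ be the empirical mean absolute deviation, and note
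that $\MAD_n(\ell)\le\sqrt{\Var_{\Pn}(\ell)}$.

\begin{lemma}\label{lem:dual}
We have $Z_\eta=\sup_{\norm g_\Hs\le1}\{(\PP-\Pn)g-\eta\MAD_n(g)\}$. Equivalently, $Z_\eta$
is the least $\epsilon\ge0$ such that
\begin{equation}\label{eq:mad}
 \PP\ell\le\Pn\ell+\eta\MAD_n(\ell)+\epsilon\norm\ell_\Hs\qquad\text{for all }\ell\in\Hs .
\end{equation}
\end{lemma}
\begin{proof}
By definition, $Z_\eta=\min_w\sup_{\norm g_\Hs\le1}\{\PP g-\sum_iw_ig(x_i)\}$. The objective
is affine in each argument, both sets are convex, and the set of weights is compact. So the
minimax theorem lets us exchange the two operations. Linear programming duality, with a
multiplier $c$ for the constraint $\sum_iw_i=1$, gives
$\max_w\sum_iw_ig(x_i)=\Pn g+\eta\min_c\Pn|g-c|$.
\end{proof}

Thus, for every kernel, $r(n,\eta,\delta)$ is the optimal distribution-free trade-off between
the two regularizers in \eqref{eq:mad}. When $\Gamma_m$ is bounded, we can also choose $\eta$
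separately for each loss.

\begin{corollary}
Suppose $\Gamma_\infty=\sup_m\Gamma_m<\infty$, $n\ge2$ and $\delta\le1/e$. Let
$K=C(\Gamma_\infty+\Delta\log(\lceil\log_2n\rceil/\delta))$, where $C\ge1$ is the constant of
Theorem~\ref{thm:main}. With probability at least $1-\delta$, all $\ell\in\Hs$ satisfy
\[
 |\PP\ell-\Pn\ell|\le3\sqrt{\frac{K\MAD_n(\ell)\norm\ell_\Hs}n}+\frac{2K\norm\ell_\Hs}n .
\]
\end{corollary}
\begin{proof}
By a union bound, \eqref{eq:mad} holds with $\epsilon=K/(\eta n)$ for all $\eta=2^{-j}$,
$1\le j\le\lceil\log_2n\rceil$. For $\ell\ne0$, let
$\eta_*=(K\norm\ell_\Hs/(n\MAD_n(\ell)))^{1/2}\in(0,\infty]$. Since
$\MAD_n(\ell)\le\Delta\norm\ell_\Hs$, we have $\eta_*\ge n^{-1/2}$. The largest grid value
$\eta\le\eta_*$ satisfies $1/\eta\le2/\eta_*+2$. Use it in \eqref{eq:mad} for $\pm\ell$.
\end{proof}

\appendix

\section{Proofs of the main upper bound}\label{app:upper}

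\subsection{Posterior variances}

Lemma~\ref{lem:dpp} is a weighted statement of restricted invertibility type \citep{bt}.
We prove it by sampling from a determinantal point process, using the known fact that its
marginals are ridge leverage scores \citep[see][]{dm}.

\begin{proof}[Proof of Lemma~\ref{lem:dpp}]
Let $L$ be the Gram matrix of the vectors $u_i/\sqrt{D_i}$, and let $L_J$ denote its principal
submatrices. Since $\sum_J\det L_J=\det(\mathrm{Id}+L)$, we can draw a random set $I$ with
$\Pr[I=J]=\det L_J/\det(\mathrm{Id}+L)$. Applying the same identity with index $i$ deleted,
and then Cramer's rule, we get
\[
 p_i:=\Pr[i\in I]=1-\big((\mathrm{Id}+L)^{-1}\big)_{ii}
 =\big(L(\mathrm{Id}+L)^{-1}\big)_{ii}=\pi_i(D)/D_i .
\]
For $i\in J$ we have $\det L_J=\det L_{J\setminus\{i\}}\cdot d_i(J)^2/D_i$. Therefore
\[
 \E\Big[\frac{\mathbf 1_{i\in I}}{d_i(I)^2}\Big]
 \le\frac1{D_i}\sum_{J\ni i}\frac{\det L_{J\setminus\{i\}}}{\det(\mathrm{Id}+L)}\le\frac1{D_i}.
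\]
By Cauchy--Schwarz, $\E[\mathbf 1_{i\in I}\,d_i(I)^2]\ge D_ip_i^2=p_i\,\pi_i(D)$.

Form $I'\subseteq I$ by keeping each $i\in I$ independently with probability
$\min\{1,m/(np_i)\}$. Deleting vectors can only increase the distances $d_i$, so
\[
 \E G(I')\ge\sum_i\min\{p_i,m/n\}\,\pi_i(D)=\sum_i\psi_i(D),
 \qquad \E|I'|=\sum_i\min\{p_i,m/n\}\le m .
\]
For the same reason, splitting $I'$ into blocks of size at most $m$ and using \eqref{eq:hyp}
gives $G(I')\le(1+|I'|/m)\Gamma^2$. Hence $\E G(I')\le2\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $U_i=\Pr[Y_i'<Y_i\mid Y]$, where $Y'$ is an independent copy of $Y$. By Markov's
inequality, $1-U_i\le2/Y_i$.

Take $q\ge1$ independent copies $D^{(1)},\dots,D^{(q)}$ of $D$, and let $\bar D$ be their
coordinatewise maximum. Suppose copy $l$ is the unique maximizer in coordinate $i$. Then
$\bar D_i=D^{(l)}_i$ and $\pi_i(\bar D)\ge\pi_i(D^{(l)})$, so
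$\psi_i(\bar D)\ge\psi_i(D^{(l)})$. For fixed $i$, these $q$ events are disjoint.
Lemma~\ref{lem:dpp}, applied to $\bar D$, therefore gives
\begin{equation}\label{eq:copies}
 \sum_i\E\big[\psi_i(D)\,q\,U_i^{q-1}\big]\le2\Gamma^2\qquad\text{for every }q\ge1 .
\end{equation}
Expand $1-\sqrt{1-z}=\sum_{q\ge1}c_qz^q$. The coefficients are nonnegative and sum to one, and
$\sum_qc_q\,q\,z^{q-1}=1/(2\sqrt{1-z})$ on $[0,1]$, with value $+\infty$ at $z=1$.
At $z=U_i$ this is at least $\sqrt{Y_i/8}$. Averaging \eqref{eq:copies} with weights $c_q$
yields
\begin{equation}\label{eq:boost}
 \sum_i\E\big[\psi_i(D)\sqrt{Y_i}\big]\le2\sqrt8\,\Gamma^2\le6\Gamma^2 .
\end{equation}
Finally, the definition of $\psi_i$ and the bound $Y_i\ge1$ give
\[
 \pi_i\le\frac nm\psi_i+\sqrt{\psi_iD_i}
 \le\frac nm\psi_i\sqrt{Y_i}+\big(\psi_i\sqrt{Y_i}\big)^{1/2}(b_iY_i)^{1/2}.
\]
Sum over $i$, take expectations, and apply Cauchy--Schwarz, \eqref{eq:boost} and $\E Y_i\le2$.
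\end{proof}

\subsection{Localization}

Let $\sigma_i$ be independent random signs, and write
$\mathfrak R(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i)$. We use the usual
symmetrization and contraction inequalities \citep{lt}, together with the following form of
Talagrand's inequality. The rescaling step at the end of the proof is also from \citet{bbm}.

\begin{fact}[{\citealp[Theorem 2.1]{bbm}}]\label{fact:tal}
Suppose all $f\in\mathcal F$ satisfy $|f|\le B$ and $\Var_\PP(f)\le\nu$. With probability at
least $1-e^{-t}$,
\[
 \sup_{f\in\mathcal F}(\PP-\Pn)f\le4\mathfrak R(\mathcal F)+\sqrt{\frac{2\nu t}n}+\frac{8Bt}{3n}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $\E Z_0^2\le\Delta^2/n$, and changing one sample changes $Z_0$ by at most $\Delta/n$.
By McDiarmid's inequality, $Z_\eta\le Z_0\le2\Delta\sqrt{t/n}$ with probability at least
$1-\delta$. This settles the case $\eta^2n\le t$. From now on assume $\eta^2n>t\ge1$. Then
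$\eta^2n\le m\le2\eta^2n$, and it suffices to show
$Z_\eta\le C(\bar\Gamma_m+\Delta t)/(\eta n)$.

\emph{Step 1: absorbing constants.}
Fix $x_0\in\Xs$ and let $u(x)=(\phi(x)-\phi(x_0),\Delta)\in\Hs\oplus\R$, so that
$\norm{u(x)}\le b:=\sqrt2\Delta$. Let
$\Ls=\{\langle\theta,u(\cdot)\rangle:\norm\theta\le1\}$. If $\norm g_\Hs\le1$, the minimum in
$\MAD_n(g)$ is attained at some $c=g(x_i)$, and then $|g(x_0)-c|\le\Delta$. Taking
$\theta=(g,(g(x_0)-c)/\Delta)$ shows that $g-c\in\sqrt2\,\Ls$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:lift}
 Z_\eta\le\sqrt2\,\sup_{\ell\in\Ls}\big\{(\PP-\Pn)\ell-\eta\Pn|\ell|\big\}.
\end{equation}

\emph{Step 2: the offset bound.}
Given the sample, the vectors $u_i=u(x_i)$ satisfy \eqref{eq:hyp} with
$\Gamma=\max\{b,\Gamma_m(\{x_1,\dots,x_n\})\}$. To check this, let $S=\{x_i:i\in I\}$.
An index whose point is repeated within $I$ contributes zero to $G(I)$. If $|S|=1$, it follows
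that $G(I)\le b^2$. If $|S|\ge2$, every other index contributes at most $\rho(x_i,S)^2$,
because an affine combination cancels both $\phi(x_0)$ and the last coordinate.

Let $\kappa=\E|\xi_1|=\sqrt{2/\pi}$ and $a=\kappa\eta/32$. Writing $\xi_i=\sigma_i|\xi_i|$ and
applying Jensen's inequality to the $|\xi_i|$, we obtain from Theorem~\ref{thm:offset} and
$n/m\le\eta^{-2}$ that
\begin{equation}\label{eq:rad}
 \E\sup_{\ell\in\Ls}\Big\{\frac1n\sum_i\sigma_i\ell(x_i)-\frac\eta{32}\Pn|\ell|\Big\}
 \le\frac{\E W_a}{\kappa n}\le\epsilon_0:=\frac{C_1\bar\Gamma_m}{\eta n},
\end{equation}
where $C_1$ is universal.

\emph{Step 3: concentration.}
For $v>0$ let $\Ls_v=\{\ell\in\Ls:\PP|\ell|\le v\}$. Symmetrization and contraction give
$\E\sup_{\Ls_v}\Pn|\ell|\le v+2\mathfrak R(\Ls_v)$. By \eqref{eq:rad},
$\mathfrak R(\Ls_v)\le\epsilon_0+\frac\eta{32}(v+2\mathfrak R(\Ls_v))$, and hence
$\mathfrak R(\Ls_v)\le2\epsilon_0+\eta v/16$.

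The map $\Psi(z)=z+\eta|z|$ is $\frac32$-Lipschitz. For $\ell\in\Ls_v$, the function
$\Psi\circ\ell$ is bounded by $2b$ and has variance at most $4bv$. By Fact~\ref{fact:tal} and
contraction, with probability at least $1-\delta$,
\[
 \sup_{\ell\in\Ls_v}(\PP-\Pn)(\Psi\circ\ell)
 \le12\epsilon_0+\frac{3\eta v}8+\sqrt{\frac{8bvt}n}+\frac{6bt}n
 \le\frac{\eta v}2+12\epsilon_0+\frac{19bt}{\eta n}.
\]
Here we used $\sqrt{8bvt/n}\le\eta v/8+16bt/(\eta n)$. Choose $v$ so that
$\eta v=24\epsilon_0+38bt/(\eta n)$. The right side then equals $\eta v$.

Every $\ell\in\Ls$ lands in $\Ls_v$ after multiplication by $v/\max\{v,\PP|\ell|\}$. Since
$\Psi$ is positively homogeneous, on the event above
\[
 (\PP-\Pn)\ell+\eta\PP|\ell|-\eta\Pn|\ell|=(\PP-\Pn)(\Psi\circ\ell)
 \le\eta\max\{v,\PP|\ell|\}\qquad\text{for all }\ell\in\Ls .
\]
So the supremum in \eqref{eq:lift} is at most $\eta v$, as required.
\end{proof}

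\section{Proof of the main lower bound}\label{app:lower}

We need two tools. First, suppose $\rho(x,S)>0$, and let $v$ be the point closest to $\phi(x)$
in the affine hull of $\phi(S\setminus\{x\})$. The function
$e_x=\langle\phi(x)-v,\phi(\cdot)-v\rangle_\Hs/\rho(x,S)^2$ satisfies
\begin{equation}\label{eq:cardinal}
 e_x(x)=1,\qquad e_x=0\text{ on }S\setminus\{x\},\qquad
 e_x=g_x+\text{constant, with }\norm{g_x}_\Hs=1/\rho(x,S).
\end{equation}
The second tool is a converse to the Chernoff bound.

\begin{fact}[\citealp{ky}]\label{fact:ky}
If $N\sim\mathrm{Bin}(n,p)$, $0<p,\gamma\le\frac12$ and $\gamma^2np\ge3$, then
$\Pr[N\le(1-\gamma)np]\ge e^{-9\gamma^2np}$.
\end{fact}

We will always take $\min\{\frac12,2\eta\}\le\gamma\le\frac12$. In this range
$\eta(1-\gamma)\le\gamma/2$, so
\begin{equation}\label{eq:deficit}
 N\le(1-\gamma)np\quad\Longrightarrow\quad p-(1+\eta)N/n\ge\gamma p/2 .
\end{equation}

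\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It is enough to treat each of the two terms of $r(n,\eta,\delta)$ with its own distribution.
By \eqref{eq:cs} and \eqref{eq:Z},
\begin{equation}\label{eq:test}
 Z_\eta\norm\ell_\circ\ge(\PP-\Pn)\ell-\eta\Pn|\ell|\qquad\text{for all }\ell\in\Hs+\R .
\end{equation}

\emph{The first term.}
Choose $S=\{y_0,\dots,y_j\}$ with $1\le j<m$ whose errors $\rho_i=\rho(y_i,S)$ satisfy
$\sum_i\rho_i^2\ge\Gamma_m^2/2$. Label the points so that $\rho_0$ is smallest. Then
$T:=\sum_{i\ge1}\rho_i^2\ge\Gamma_m^2/4$. Let $\PP$ give mass $p=1/(8m)$ to each of
$y_1,\dots,y_j$, and the rest to $y_0$. Put $\lambda=np$, so that $\eta^2\lambda\le\frac18$.
Let $N_i$ count the samples at $y_i$, let $X_i=\lambda-N_i$, and consider the random function
\[
 \ell=\sum_{i\ge1:\ \rho_i>0}\rho_i^2X_i\,e_{y_i}.
\]
The covariance matrix of $(X_i)$ is
$\lambda\,\mathrm{Id}-np^2\mathbf 1\mathbf 1^T\preceq\lambda\,\mathrm{Id}$. By
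\eqref{eq:cardinal}, $\E\norm\ell_\circ^2\le\lambda T$. By \eqref{eq:test},
$nZ_\eta\norm\ell_\circ\ge\sum_{i\ge1}\rho_i^2(X_i^2-\eta N_i|X_i|)$. Moreover,
\[
 \E\big[X_i^2-\eta N_i|X_i|\big]\ge\lambda(1-p)-\eta\sqrt{(\lambda+\lambda^2)\lambda}
 \ge\lambda\Big(\frac{15}{16}-\sqrt{\frac38}\Big)\ge\frac\lambda4 .
\]
Cauchy--Schwarz now gives $n^2\,\E Z_\eta^2\cdot\lambda T\ge(\lambda T/4)^2$. With
$r_0=\Gamma_m/\sqrt{mn}$, this implies $\E Z_\eta^2\ge r_0^2/512$.

Since $m\le2\max\{1,\eta^2n\}$ and $\sqrt2\Delta\le\Gamma_m$, we have
$r(n,\eta,e^{-u})\le2ur_0$ for all $u\ge1$. Part (a) therefore gives
$\E Z_\eta^4\le C_2r_0^4$ with $C_2$ universal. By the Paley--Zygmund inequality,
$Z_\eta\ge r_0/32$ with probability at least a universal $c_1>0$. We fix
$\delta_0=\min\{c_1/2,e^{-30}\}$.

\emph{The second term.}
Now $30\le t\le n$. Choose $S=\{y_0,y_1\}$ with
$\norm{\phi(y_0)-\phi(y_1)}_\Hs\ge\Delta/2$. Set
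\[
 \gamma=\min\big\{\tfrac12,\ 2\max\{\eta,\sqrt{t/n}\}\big\},\qquad
 p=\frac t{10\gamma^2n}\le\frac25,\qquad \PP=(1-p)\delta_{y_0}+p\,\delta_{y_1}.
\]
By Fact~\ref{fact:ky} and \eqref{eq:deficit}, with probability at least $e^{-0.9t}>\delta$,
\begin{equation}\label{eq:twopoint}
 p-(1+\eta)\frac{N_1}n\ge\frac t{20\gamma n}
 \ge\frac1{40}\min\Big\{\sqrt{\frac tn},\frac t{\eta n}\Big\}.
\end{equation}
Apply \eqref{eq:test} to $e_{y_1}$, which has $\norm{e_{y_1}}_\circ\le2/\Delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:kernels}}\label{app:kernels}

Constants in this appendix may depend on the kernel and on $d$. For the lower bounds with a
Mat\'ern kernel we use bump functions. Given $j\ge1$, translate and dilate a fixed smooth
nonnegative bump to obtain $b_1,\dots,b_j$ with disjoint supports of width $\asymp j^{-1/d}$
inside $(0,1)^d$, and points $y_i$ with $b_i(y_i)=1$. All of them vanish at $y_0=0$. For every
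$A\subseteq\{1,\dots,j\}$,
\begin{equation}\label{eq:bumps}
 \Big\lVert\sum_{i\in A}b_i\Big\rVert_{H^s}\le C\sqrt{|A|}\;j^{s/d-1/2}.
\end{equation}
For integer orders this follows from scaling and disjointness of the supports. For other
orders it follows by H\"older's inequality on the Fourier side.

\subsection{Leave-one-out errors}

The idea is that a point with a large leave-one-out error lies near a large hole in the point
set, and that these holes overlap little. Related local polynomial arguments appear in
\citet{ks}.

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Consider first the Mat\'ern kernel. The errors $\rho(x,S)$ depend only on kernel values, so we
may work in the RKHS on $\R^d$. Cubes are axis-parallel, and distances in $\R^d$ are taken in
the maximum norm. Let $\nu=s-d/2>0$, let $\Pi$ be the space of polynomials of degree at most
$\lfloor s\rfloor$, and let $M=\dim\Pi$.

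\emph{Step 1: local approximation.}
There is a constant $A_0$ such that for every $g\in\Hs$ and every cube $Q$ of side $r$, some
$\pi\in\Pi$ satisfies
\begin{equation}\label{eq:local}
 \sup_Q|g-\pi|\le A_0r^\nu\norm g_\Hs .
\end{equation}
Indeed, split $g$ at frequency $1/r$. By Cauchy--Schwarz, the high-frequency part is bounded by
$C\int_{|\omega|>1/r}|\hat g|\le Cr^\nu\norm g_\Hs$. The derivatives of order
$J=\lfloor s\rfloor+1$ of the low-frequency part are bounded by
$C\int_{|\omega|\le1/r}|\omega|^J|\hat g|\le Cr^{\nu-J}\norm g_\Hs$. Take $\pi$ to be the
Taylor polynomial of the low-frequency part at the center of $Q$.

Now fix a finite $S\subseteq[0,1]^d$ with $|S|\ge2$, and define $r_x$ by
$\rho(x,S)=4A_0r_x^\nu$. Since $\rho(x,S)\le\Delta$, we have $r_x\le C$.

\emph{Step 2: few points of a given scale lie close together.}
Fix $\kappa>0$ with $(M+1)\kappa^\nu<4$. We claim that a cube of side $\kappa r$ contains at
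most $M$ points $x\in S$ with $r_x\ge r$. Suppose it contains $M+1$ of them. Then there are
coefficients $a_y$ on these points, not all zero, with $\sum_ya_y\pi(y)=0$ for all
$\pi\in\Pi$. Normalize so that $a_x=1=\max_y|a_y|$ for one of the points $x$. As $\Pi$
contains the constants, the numbers $-a_y$, $y\ne x$, sum to one. By \eqref{eq:local},
\[
 \rho(x,S)\le\sup_{\norm g_\Hs\le1}\sum_ya_yg(y)\le(M+1)A_0(\kappa r)^\nu<4A_0r^\nu,
\]
which contradicts $r_x\ge r$.

\emph{Step 3: holes.}
Let $r_x>0$, and let $Q$ be the cube of side $r_x$ centered at $x$. By \eqref{eq:cardinal} and
\eqref{eq:local}, some $\pi\in\Pi$ is within $\frac14$ of $e_x$ on $Q$. In particular
$\sup_Q|\pi|\ge\frac34$. By scaling and equivalence of norms on $\Pi$, the Lipschitz constant
of $\pi$ on $Q$ is at most $C\sup_Q|\pi|/r_x$. So $|\pi|\ge\frac38$ on a subcube of $Q$ of side
$cr_x$. On this subcube $e_x\ne0$, so it contains no point of $S$ except possibly $x$. Inside
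it we can therefore choose a cube $B_x$ of side $c'r_x$ at distance at least $c'r_x$ from $S$.
Thus
\begin{equation}\label{eq:hole}
 c'r_x\le\dist(y,S)\le|y-x|\le r_x\qquad\text{for all }y\in B_x .
\end{equation}

\emph{Step 4: summation.}
Fix a point $y$ in some $B_x$, and let $r=\dist(y,S)>0$. By \eqref{eq:hole}, every $x$ with
$y\in B_x$ has $r_x\ge r$ and $|x-y|\le r/c'$. These points are covered by a bounded number of
cubes of side $\kappa r$, so by Step 2 there are boundedly many of them. The cubes $B_x$ thus
have bounded overlap, and they lie in a fixed bounded set. Comparing volumes gives
$\sum_xr_x^d\le C$. Finally,
\[
 \sum_{x\in S}\rho(x,S)^2=16A_0^2\sum_{x\in S}(r_x^d)^{2s/d-1}.
\]
This is at most $C$ if $s\ge d$. If $s<d$, it is at most $C|S|^{2-2s/d}$ by H\"older's
inequality. Hence $\Gamma_m\le Cm^{1-\alpha}$.

Conversely, $\Gamma_m\ge\sqrt2\Delta$ always holds. With $m$ bumps and
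$S=\{y_1,\dots,y_m\}$, we also have $\rho(y_i,S)\ge1/\norm{b_i}_\Hs\ge cm^{1/2-s/d}$ by
\eqref{eq:bumps}. So $\Gamma_m\ge cm^{1-\alpha}$.

\emph{Gaussian kernels.}
Comparing Fourier transforms gives $\norm g_{H^d}\le C_d\norm g_{\sigma}$ for $\sigma=1$. So
the errors $\rho(x,S)$ for $k_1$ are at most a constant times those for a Mat\'ern kernel of
order $d$. By translation and scaling, $\Gamma_m(Q)^2\le C_d$ for $k_\sigma$ and every cube $Q$
of side $\sigma$. For a general $S$, treat each grid cell separately. Deleting the points in
other cells only increases $\rho$, and a point alone in its cell contributes at most
$\Delta^2\le2$. This proves $\Gamma_m(A)^2\le C_dN$, and in particular $\Gamma_m\asymp1$ on
$[0,1]^d$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
The upper bound follows from Corollary~\ref{cor:gen} and Proposition~\ref{prop:gamma}. For the
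lower bound, note that \eqref{eq:cert} and \eqref{eq:cs} imply
\begin{equation}\label{eq:nec}
 \PP\ell-(1+\eta)\Pn\ell\le\tfrac32\,\epsilon\norm\ell_\circ
 \qquad\text{for all nonnegative }\ell\in\Hs+\R .
\end{equation}
Take the two-point distribution of Appendix~\ref{app:lower} and
$\ell=k(y_0,y_0)-k(y_0,\cdot)=\frac12\norm{\phi(\cdot)-\phi(y_0)}_\Hs^2$. This function is
nonnegative, vanishes at $y_0$, and is at least $\Delta^2/8$ at $y_1$. By \eqref{eq:twopoint}
and \eqref{eq:nec}, $\epsilon^\star\ge c\min\{\sqrt{t/n},t/(\eta n)\}$. This minimum is at
least $1/\sqrt{mn}$. So the proof is complete if $\alpha=1$ or $\eta^2n<12$.

There remains the Mat\'ern case with $s<d$ and $\eta^2n\ge12$. Set
\[
 \gamma=\min\{\tfrac12,2\eta\}\in[\eta,2\eta],\qquad p=\frac3{\gamma^2n}\le\frac14,\qquad
 j=\Big\lfloor\frac1{2p}\Big\rfloor\asymp m .
\]
Take $j$ bumps, give mass $p$ to each of $y_1,\dots,y_j$, and give the rest to $y_0$. Let
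$A=\{i\ge1:N_i\le(1-\gamma)np\}$. By Fact~\ref{fact:ky}, $\E|A|\ge e^{-27}j$. Since $|A|\le j$,
we have $|A|\ge e^{-27}j/2$ with probability at least $e^{-27}/2>\delta$. On this event, apply
\eqref{eq:nec} to $\ell=\sum_{i\in A}b_i$. The left side is at least $|A|\gamma p/2\ge c\eta$
by \eqref{eq:deficit}, and $\norm\ell_\circ\le Cj^{s/d}$ by \eqref{eq:bumps}. Therefore
$\epsilon^\star\ge c\,\eta\,m^{-s/d}\asymp m^{1/2-\alpha}/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $J=n$ if $\alpha<1$, and $J=1$ otherwise. Take distinct points $y_0$ and $y_{i,e}$, for
$i\le J$ and $e\in\{0,1\}$, together with nonnegative functions $b_{i,e}\in\Hs$ that equal one
at $y_{i,e}$ and vanish at the other points. For the Mat\'ern kernel, use $2J$ bumps. For
$k_\sigma$, use squares of interpolants from $\Hs_{\sqrt2\sigma}$, which lie in $\Hs_\sigma$ by
the product inequality. For $\tau\in\{0,1\}^J$, define
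\[
 \ell_\tau=c_0J^{-\alpha}\sum_{i\le J}b_{i,\tau_i}.
\]
For a small constant $c_0$, all these losses have norm at most one; when $\alpha<1$ this is
\eqref{eq:bumps}. Let $\PP_\tau$ give mass $1/(2n)$ to each $y_{i,1-\tau_i}$ and the rest to
$y_0$. Then $\PP_\tau\ell_{\tau'}$ equals $c_0J^{-\alpha}/(2n)$ times the Hamming distance
between $\tau$ and $\tau'$.

Draw $\tau$ uniformly at random. The $i$-th atom is absent from the sample with probability
$(1-\frac1{2n})^n\ge\frac12$, and in that case $\tau_i$ is still uniform given the data. So any
rule errs in at least $J/4$ coordinates on average, and hence in at least $J/8$ coordinates
with probability at least $\frac18$. The same is then true for some fixed $\tau$. On this
event the risk is at least $c_0J^{1-\alpha}/(16n)=c_0n^{-\alpha}/16$.
\end{proof}

\end{document}
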